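# The price of unboundedness in Gaussian regression with random design

Claude

*Autonomous unpublished manuscript*

We consider Gaussian regression with random design, known variance and squared Hellinger loss. For a model with Euclidean metric dimension $D$ in the $\mathbb L_2$-space of the design, Birgé (2004) obtained a variance term of order $(D/n)(\log B\vee1)$, where $B$ is the ratio of the sup-norm of the regression function to the noise level. We show that this logarithm cannot be reduced. We then identify the dimension that governs bounds without it: the supremum $D(S)$ of Birgé's dimension over all finitely supported designs. For every pointwise separable model $S$ with at least two elements, the smallest $K$ such that the minimax risk is at most $K/n$ for all sample sizes, designs and noise levels equals $D(S)$ up to universal constants. The upper bound is an oracle inequality with Hellinger bias, and requires no boundedness, moments, convexity or knowledge of the design distribution. Our estimator is randomized and need not belong to the model. Estimators that stay in the model and do not know the design distribution may need $K$ to be exponential in $D(S)$. For models that are polynomial of degree $q$ in $k$ parameters, we obtain the variance term $k\log(q+1)/n$.

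*Keywords:* Hellinger distance; metric dimension; minimax risk; model selection; one-inclusion graph; random design regression

## 1. Introduction

A model of dimension $D$ is expected to contribute a term of order $D/n$ to the risk of a good estimator. We want to determine which notion of dimension makes this true in regression with random design, when nothing is assumed about the size of the functions involved.

We observe $n$ independent pairs $(X_i,Y_i)$ with
$$
Y_i=s(X_i)+\varepsilon_i,\qquad 1\le i\le n. \tag{1.1}
$$
The $X_i$ have distribution $\mu$, called the design, on a measurable space $\mathcal X$. The $\varepsilon_i$ are $\mathcal N(0,\sigma^2)$ and independent of the $X_i$, the value of $\sigma$ is known, and $s$ is an unknown measurable function. The Hellinger distance $h$ between the laws of $(X_1,Y_1)$ under two regression functions is given by
$$
h^2(t,u)=\int\left[1-\exp\left(-\frac{(t-u)^2}{8\sigma^2}\right)\right]d\mu. \tag{1.2}
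$$
A *model* is a non-empty set $S$ of measurable functions. Its minimax risk is
$$
R_n(S,\mu,\sigma)=\inf_{\hat s}\sup_{s\in S}\mathbb E_s\left[h^2(s,\hat s)\right],
$$
where estimators may be randomized and need not take their values in $S$. We call $S$ *separable* if it has a countable subset such that every element of $S$ is the pointwise limit of a sequence from this subset. The letters $c,C,C_1,\dots$ denote positive universal constants.

Birgé (2004, Theorem 2) considered countably many models $S_m$ whose Euclidean metric dimensions in $\mathbb L_2(\mu)$ are bounded by $D_m\ge3/2$ (see Definition 1 below). Given weights with $\sum_me^{-\Delta_m}\le1$, he built an estimator such that, for all bounded $s$,
$$
\mathbb E_s\left[h^2(s,\hat s)\right]\le C\inf_m\left\{\inf_{t\in S_m}\int\frac{(s-t)^2}{\sigma^2}\,d\mu+\frac{D_m+\Delta_m}{n}\left[\log\frac{\|s\|_\infty}{\sigma}\vee1\right]\right\}. \tag{1.3}
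$$
The logarithm comes from comparing $h$ with the $\mathbb L_2$-distance on bounded sets, and one might suspect that it is an artefact of this comparison.

Other results avoid the sup-norm at some other cost. The $\rho$-estimators of Baraud *et al.* (2017) and Baraud and Birgé (2018) have a Hellinger bias term and, in the latter paper, do not require $\mu$ to be known. On a VC-subgraph model of dimension $V$, their variance term is of order $(V/n)[1+\log_+(n/V)]$. Prasadan and Neykov (2024) characterize the minimax $\mathbb L_2$-risk by local entropy, for star-shaped models of bounded diameter that satisfy a Bernstein-type moment condition. For linear models and bounded responses, leave-one-out arguments give bounds without logarithms for all designs (Forster and Warmuth 2002), but they rely on linear algebra.

We first show that (1.3) is sharp. For all $n$, $D\ge96$ and $B\ge1$, there is a model bounded by $B\sigma$, with dimension at most $D$ in $\mathbb L_2([0,1])$, whose minimax risk is at least $c\min\{1,(D/n)(\log B\vee1)\}$. A logarithm remains even if the dimension is controlled for all design densities lying between two fixed positive constants.

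Our main result is that the dependence on the size of the functions disappears when the dimension is controlled for *all* designs. Let $D(S)$ be the supremum of Birgé's dimension over finitely supported designs. For separable models, we construct an estimator that does not depend on $\mu$ and satisfies, for every $\mu$ and every measurable $s$,
$$
\mathbb E_s\left[h^2(s,\hat s)\right]\le C\inf_m\left\{h^2(s,S_m)+\frac{D(S_m)+\Delta_m}{n}\right\}. \tag{1.4}
$$
No essentially smaller quantity can replace $D(S)$, for any model. Indeed, every separable $S$ with at least two elements satisfies
$$
cD(S)\le\sup_{n,\mu,\sigma}\,nR_n(S,\mu,\sigma)\le CD(S). \tag{1.5}
$$
We also show that (1.4) is out of reach for estimators that take their values in the model and do not know $\mu$, which include $\rho$-estimators. On some models their worst-case risk is at least $1/21$, while (1.4) gives $C\log(2n)/n$. Our estimator is a theoretical construction, and its constants are large.

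The proof uses the leave-one-out method of Haussler *et al.* (1994), which reduces prediction to a bound on the density of the so-called one-inclusion graph. This method was extended to bounded regression by Bartlett and Long (1998), Aden-Ali *et al.* (2023) and Attias *et al.* (2023). For arbitrary sets of labels, Pabbaraju (2026) bounded the density by the combinatorial dimension of Daniely and Shalev-Shwartz (2014), which takes no account of distances between labels. What we need is a bound by a *metric* dimension that does not depend on the range of the functions. This is Lemma 2, the main new tool of the paper. For binary classes, the supremum of the doubling dimension over all distributions was studied by Hanneke and Yang (2015).

## 2. The role of the design in the metric dimension

### 2.1. Dimension for one design and for all designs

The first part of the following definition is that of Birgé (2004).

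**Definition 1.** *For $S\subset\mathbb L_2(\nu)$, let $\dim_\nu(S)$ be the infimum of the numbers $D$ with the following property. For every $\eta>0$ there is a set $S_\eta\subset\mathbb L_2(\nu)$, at distance at most $\eta$ from each point of $S$, which has at most $\lambda^D$ points in any open ball of radius $\lambda\eta$, for all $\lambda\ge2$. The uniform dimension of a model $S$ is*
$$
D(S)=1\vee\sup_\nu\dim_\nu(S),
$$
*where $\nu$ ranges over the finitely supported probabilities on $\mathcal X$.*

It is convenient to translate this into packing numbers. A set is *$\eta$-separated* if all distances between its points exceed $\eta$. Let $\Pi_\nu(S)$ be the supremum, over $\eta>0$, of the cardinalities of the $\eta$-separated subsets of $S$ that are contained in a closed ball of radius $2\eta$ of $\mathbb L_2(\nu)$. The next lemma is standard.

**Lemma 1.** *We have*
$$
\frac{\log\Pi_\nu(S)}{\log6}\le\dim_\nu(S)\le2\log_2\Pi_\nu(S). \tag{2.1}
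$$
*For $\lambda\ge2$, an $\eta$-separated subset of $S$ has at most $\lambda^{6\dim_\nu(S)}$ points in any closed ball of radius $\lambda\eta$.*

***Proof.*** Write $\Pi=\Pi_\nu(S)$. The points of an $\eta$-separated subset of a ball of radius $2\eta$ have distinct nearest neighbours in $S_{\eta/2}$. These lie in an open ball of radius $3\eta=6(\eta/2)$, which gives the first inequality.

The intersection of $S$ with a closed ball is covered by $\Pi$ closed balls of half the radius. By iteration, an $\eta$-separated subset of $S$ has at most $\Pi^{\lceil\log_2\lambda\rceil}\le\lambda^{2\log_2\Pi}$ points in a closed ball of radius $\lambda\eta$. Taking a maximal $\eta$-separated set for $S_\eta$ gives the second inequality. The last assertion follows since $2\log_26<6$. $\square$

The law of large numbers, applied to a finite packing with $\eta$ slightly increased, shows that $\Pi_\mu(S)\le\sup_\nu\Pi_\nu(S)$ whenever $S\subset\mathbb L_2(\mu)$, the supremum being over finitely supported $\nu$. Hence $\dim_\mu(S)\le6D(S)$, and $D(S)$ does control every design.

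If $D(S)\le D$ and $x_1,\dots,x_N\in\mathcal X$, the *trace* $T=\{(t(x_1),\dots,t(x_N)):t\in S\}$ has the following property.

**(U)** *For every diagonal matrix $W$ and all $\eta>0$, $\lambda\ge2$, an $\eta$-separated subset of $WT$ has at most $\lambda^{6D}$ points in any closed Euclidean ball of radius $\lambda\eta$.*

To see this, project the centre of the ball onto the linear span of $WT$, and apply Lemma 1 with $\nu$ proportional to $\sum_jW_{jj}^2\delta_{x_j}$.

### 2.2. Three lower bounds

For a fixed design, the dimension sees only one scale at a time, whereas the Hellinger risk adds up the errors made at all scales above $\sigma$. This is the reason for our first result.

**Theorem 1.** *Let $\mu$ be the Lebesgue measure on $[0,1]$, let $n$ and $d$ be positive integers, and let $\sigma>0$, $B\ge1$, $\Lambda\ge1$. There is a finite set $S$ of functions with values in $[0,B\sigma]$ such that $\dim_\nu(S)<96d$ for every probability $\nu$ with $\Lambda^{-1}\le d\nu/d\mu\le\Lambda$, and*
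$$
R_n(S,\mu,\sigma)\ge\frac1{300}\min\left\{1,\ \frac dn\left\lfloor1+\frac{\log B}{\log(2\Lambda)}\right\rfloor\right\}.
$$

***Proof.*** Let $K$ be the integer part in the statement. Choose $N=dK\wedge n$ pairs $(k,l)$ in $\{0,\dots,K-1\}\times\{1,\dots,d\}$, and attach to them disjoint intervals $I_{k,l}$ of length $1/(2n)$. Let $S$ consist of the functions
$$
\sigma\sum_{k,l}\zeta_{k,l}(2\Lambda)^k\mathbb 1_{I_{k,l}},\qquad\zeta_{k,l}\in\{0,1\}.
$$
In $\mathbb L_2(\nu)$, this is the vertex set of a box with sides $w_{k,l}=\sigma(2\Lambda)^k\nu(I_{k,l})^{1/2}$. For fixed $l$, successive sides have ratio at least 2.

Consider an $\eta$-separated subset of a ball of radius $2\eta$, and set $u^2=\eta^2/(2d)$. The squares of the sides $w_{k,l}\le u$ sum to at most $4du^2/3<\eta^2$. The points of the subset are therefore determined by their coordinates along the sides larger than $u$. Each of them differs from a fixed one on a set $E$ of such sides with $\sum_Ew_{k,l}^2\le16\eta^2=32du^2$. The number of these sets is at most
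$$
e^{32d}\prod_{w_{k,l}>u}\left(1+e^{-w_{k,l}^2/u^2}\right)\le\exp\Big(32d+d\sum_{i\ge0}e^{-4^i}\Big)\le e^{33d}.
$$
By (2.1), $\dim_\nu(S)<96d$.

Now draw the $\zeta_{k,l}$ independently and uniformly. An interval $I_{k,l}$ contains no design point with probability $(1-1/(2n))^n\ge1/2$, and in that case $\zeta_{k,l}$ is independent of the data. For each $x\in I_{k,l}$ we thus have $|\hat s(x)-s(x)|\ge\sigma/2$ with probability at least $1/4$. By (1.2), the Bayes risk is at least $N(1-e^{-1/32})/(8n)\ge N/(300n)$. $\square$

With $\Lambda=1$, this shows that (1.3) is sharp. With $d=1$ and $B=2^n$, it shows that a bound on $\dim_\mu(S)$ alone gives no non-trivial control of the risk.

The second bound holds for every model. It follows from Fano's method, applied at a noise level for which $h$ and the $\mathbb L_2$-distance are nearly proportional.

**Theorem 2.** *For every model $S$ with at least two elements,*
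$$
\sup_\mu\,\liminf_{n\to\infty}\,\sup_{\sigma>0}\,nR_n(S,\mu,\sigma)\ge cD(S),
$$
*where $\mu$ ranges over finitely supported designs and $D(S)$ may be infinite.*

***Proof.*** We use Birgé's version of Fano's lemma (Massart 2007, Corollary 2.18). If $P\ge2$ probabilities $Q_i$ have mutual Kullback–Leibler divergences at most $K$, and the $A_i$ are disjoint events, then
$$
\min_iQ_i(A_i)\le\frac{2e}{2e+1}\vee\frac K{\log P}.
$$
Let $\mu$ be finitely supported, and let $t_1,\dots,t_P\in S$, $P\ge2$, be $\eta$-separated in a ball of radius $2\eta$ of $\mathbb L_2(\mu)$. Set $\sigma^2=16n\eta^2/\log P$. The divergences between the laws of the sample are at most $n(4\eta)^2/(2\sigma^2)=(\log P)/2$.

As $n\to\infty$, $8\sigma^2h^2(t_i,t_j)$ tends to $\int(t_i-t_j)^2d\mu>\eta^2$ for $i\ne j$. For large $n$, the events $\{h^2(\hat s,t_i)<\eta^2/(32\sigma^2)\}$ are therefore disjoint, and
$$
R_n(S,\mu,\sigma)\ge\frac17\cdot\frac{\eta^2}{32\sigma^2}=\frac{\log P}{3584\,n}.
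$$
Finally, $\Pi^*=\sup_\mu\Pi_\mu(S)$ is at least 2, so $D(S)\le2\log_2\Pi^*$ by (2.1). $\square$

The third bound restricts the kind of estimator that can match Theorem 2. The set system and the design are those used by Daniely and Shalev-Shwartz (2014) against proper multiclass learners. What we add is a choice of real labels that makes the uniform dimension small.

**Proposition 1.** *For integers $1\le q\le n$ and $\sigma>0$, there is a finite model $S$ with $D(S)\le8\log_2(2q)$ such that every estimator with values in $S$ that does not depend on $\mu$ satisfies*
$$
\sup_\mu\sup_{s\in S}\mathbb E_s\left[h^2(s,\hat s)\right]\ge\frac q{21n}.
$$

***Proof.*** Take $\mathcal X=\{0,1,\dots,2q\}$. Enumerate the $q$-element subsets of $\{1,\dots,2q\}$ as $A_1,A_2,\dots$, and let $S$ consist of the functions $t_j=\sigma2^j\mathbb 1_{A_j}$.

Fix $\nu$ and an $\eta$-separated subset of $S$ in a ball of radius $2\eta$. Assign each of its elements $t_j$ to a point of $A_j$ of largest $\nu$-mass. Let $j_1<\dots<j_p$ be the indices assigned to $x$, and put $w^2=\nu(\{x\})$. For $i\ge2$,
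$$
\sigma2^{j_i-1}w\le\|t_{j_i}-t_{j_1}\|_{\mathbb L_2(\nu)}\le\sigma2^{j_i}w\sqrt{2q}.
$$
Hence $\eta/\sqrt{2q}<\sigma2^{j_i}w\le8\eta$, and $p\le5+\frac12\log_2(2q)\le(2q)^3$. Thus $\Pi_\nu(S)\le(2q)^4$, and (2.1) gives the bound on $D(S)$.

Draw $j$ uniformly and take $s=t_j$. Let $\mu$ put mass $1/(2n)$ on each point of $\{1,\dots,2q\}\setminus A_j$, and the remaining mass on 0. The responses are then pure noise. If $O$ is the set of non-zero design points observed, the posterior law of $A_j$ is uniform over the $q$-element sets disjoint from $O$. With $u=q-|O|$, each point of $\{1,\dots,2q\}$ lies outside $A_j$ with posterior probability at least $u/(2q)$. Writing $\hat s=t_{\hat\jmath}$, we get
$$
\mathbb E|A_{\hat\jmath}\setminus A_j|\ge\mathbb E[u]/2\ge q/4.
$$
Each point of $A_{\hat\jmath}\setminus A_j$ contributes at least $(1-e^{-1/2})/(2n)$ to the loss, and $(1-e^{-1/2})/8>1/21$. $\square$

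## 3. Matching upper bounds

Throughout Sections 3.1 and 3.2, $D\ge1$ and $T$ is a non-empty subset of $\mathbb R^N$ satisfying (U). We set
$$
M=6400,\qquad k(y)=\min_{\theta\in T}\big|\{j:|y_j-\theta_j|>1\}\big|\quad\text{for }y\in\mathbb R^N.
$$
We write $\pi_j$ for the map that deletes coordinate $j$, the other coordinates keeping their labels. The *$j$-lines* of a set are the fibres of $\pi_j$ in that set.

### 3.1. A combinatorial inequality

For a finite set $U$, the difference $|U|-|\pi_jU|$ measures how far coordinate $j$ is from being determined by the others. If many coordinates are undetermined, we want to find a rescaling of the axes under which $T$ has a large packing. The difficulty is that the right scales vary from one point of $U$ to another, over an unlimited range. We select them by a random version of the shifting method (see Haussler 1995), built on randomly translated dyadic grids.

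**Lemma 2.** *Let $U\subset\mathbb R^N$ be finite. Assume that, for each $j$, distinct values of the $j$th coordinate on $U$ differ by more than $M$. Then*
$$
\sum_{j=1}^N\big(|U|-|\pi_jU|\big)\le\sum_{y\in U}\big[430D+5k(y)\big].
$$

***Proof.*** We assume that $U\neq\emptyset$ and set $\kappa=1/1600$.

*Step 1: random cuts.* Choose an integer $L$ such that $2^L$ exceeds the range of every coordinate on $U$. Let $\omega_1,\dots,\omega_N$ be independent and uniform on $[0,2^L)$. For integers $l\le L$, consider the nested grids $G_{j,l}=\omega_j+2^l\mathbb Z$. Almost surely, no $G_{j,l}$ contains a value of the $j$th coordinate on $U$.

Given two such values $a<b$, let $l\le L$ be the largest integer for which $G_{j,l}$ meets $(a,b)$. The intersection is a single point. For $l=L$ this follows from the choice of $L$, and for $l<L$ from the fact that one of any two consecutive points of $G_{j,l}$ belongs to $G_{j,l+1}$. We call this point $c=c_j(a,b)$ the *cut* of $(a,b)$, and $r=2^l$ its *radius*. The radius is the mesh of the coarsest grid containing $c$, so it is determined by $c$ and $\omega_j$. Cuts have three properties:

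(a) $[a,b]\subset[c-r,c+r]$, and hence $r>M/2$.

(b) If $a\le a'<c<b'\le b$, then $c_j(a',b')=c$.

(c) Each of the events $\{c-a<\kappa r\}$ and $\{b-c<\kappa r\}$ has probability at most $1/8$.

The first two follow from the definition. For the third, put $g=b-a$. If $r=2^l$ and $c-a<\kappa r$, then $2^l\ge g/2$ and $G_{j,l}$ meets a fixed interval of length $g\wedge\kappa2^l$. Therefore
$$
\mathbb P[c-a<\kappa r]\le\sum_{l:\,2^l\ge g/2}\big(g2^{-l}\wedge\kappa\big)\le\sum_{l:\,2^l\ge g/2}\sqrt{\kappa g2^{-l}}\le5\sqrt\kappa=\frac18.
$$
The other event is treated in the same way.

*Step 2: shifting.* For a non-empty set $F=\{a_1<\dots<a_q\}$ of values of the $j$th coordinate, define
$$
\Gamma_jF=\{c_j(a_1,a_2),\dots,c_j(a_{q-1},a_q),\ast\},
$$
where $\ast$ is a new symbol. Then $|\Gamma_jF|=|F|$. By (b), $F\subset F'$ implies $\Gamma_jF\subset\Gamma_jF'$.

We let $\Gamma_j$ act on a set of tuples by applying it to the $j$th coordinates of each $j$-line. This preserves cardinality. Put $U_0=U$ and $U_j=\Gamma_jU_{j-1}$. For $i<j$, monotonicity gives $\pi_j\Gamma_iU_{i-1}\subset\Gamma_i\pi_jU_{i-1}$, so that $|\pi_jU_i|\le|\pi_jU_{i-1}|$. Consequently
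$$
|\pi_jU_{j-1}|\le|\pi_jU|. \tag{3.1}
$$

*Step 3: a random box.* We define two bijections $\chi_j^+$ and $\chi_j^-$ from $U_{j-1}$ onto $U_j$, line by line. The map $\chi_j^+$ sends $a_i$ to $c_j(a_{i-1},a_i)$ and $a_1$ to $\ast$. The map $\chi_j^-$ sends $a_i$ to $c_j(a_i,a_{i+1})$ and $a_q$ to $\ast$.

Let $Z$ be uniform on $U$ and $\xi$ uniform on $\{-1,1\}^N$, with $Z,\xi,\omega$ independent. Set
$$
Z^{(0)}=Z,\qquad Z^{(j)}=\chi_j^{\xi_j}\big(Z^{(j-1)}\big).
$$
Given $(\omega,\xi)$, the point $Z^{(j)}$ is uniform on $U_j$, and $U_j$ does not depend on $\xi$. It follows that
$$
\xi\ \text{ is independent of }\ \tau=\big(\omega,Z^{(N)}\big). \tag{3.2}
$$
Let $J=\{j:Z^{(N)}_j\ne\ast\}$. For $j\in J$, let $c_j=Z_j^{(N)}$ and let $r_j$ be its radius. All of these are functions of $\tau$. Exactly one point of each $j$-line of $U_{j-1}$ is sent to $\ast$, so (3.1) yields
$$
\mathbb E|J|\ge\sum_{j=1}^N\left(1-\frac{|\pi_jU|}{|U|}\right). \tag{3.3}
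$$

For $j\in J$, the number $Z_j$ is an endpoint of the interval that is cut at $c_j$, and $0<\xi_j(Z_j-c_j)\le r_j$ by (a). This interval and the event $\{j\in J\}$ are determined by $Z,\xi,\omega_1,\dots,\omega_{j-1}$. Hence (c) gives
$$
\mathbb P\big[j\in J,\ |Z_j-c_j|<\kappa r_j\big]\le\mathbb P[j\in J]/8.
$$
Choose $\theta=\theta(Z)\in T$ attaining the minimum in $k(Z)$. Call $j\in J$ *bad* if $|Z_j-c_j|<\kappa r_j$ or $|Z_j-\theta_j|>1$, and *good* otherwise. The number $H$ of bad indices satisfies
$$
\mathbb E[H]\le\mathbb E|J|/8+\mathbb E[k(Z)]. \tag{3.4}
$$
Since $\kappa r_j/2>\kappa M/4=1$, every good index satisfies
$$
\kappa/2\le\xi_j(\theta_j-c_j)/r_j\le2. \tag{3.5}
$$

*Step 4: counting signs.* Condition on $\tau$ and suppose that $d=|J|\ge1$. For $I\subset J$, let $\mathcal V_I$ be the set of those vectors $((\theta'_j-c_j)/r_j)_{j\in I}$, $\theta'\in T$, whose coordinates all have modulus in $[\kappa/2,2]$. It lies in a ball of radius $2\sqrt d$.

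Take $\eta=\kappa\sqrt d/20$. By (U), a maximal $\eta$-separated subset of $\mathcal V_I$ has at most $(40/\kappa)^{6D}\le e^{67D}$ points. Two elements of $\mathcal V_I$ at distance at most $\eta$ have different signs in at most $\eta^2/\kappa^2=d/400$ places. The number of sign vectors occurring in $\mathcal V_I$ is therefore at most
$$
e^{67D}\sum_{i\le d/400}\binom di\le e^{67D}(400e)^{d/400}\le e^{67D+d/50}.
$$
If all indices in $I$ are good, then $(\xi_j)_{j\in I}$ is one of these sign vectors, by (3.5). By (3.2), this has conditional probability at most $2^{-|I|}e^{67D+d/50}$.

We now sum over all $I\subset J$, as in the sampling argument of Clarkson and Shor (1989). Exactly $2^{d-H}$ subsets contain only good indices, so
$$
\mathbb E\big[2^{d-H}\,\big|\,\tau\big]\le(3/2)^de^{67D+d/50}.
$$
Jensen's inequality and $\log(4/3)-1/50>1/4$ give $d\le268D+3\mathbb E[H\mid\tau]$, which also holds if $d=0$. Taking expectations and using (3.4), we obtain $\mathbb E|J|\le430D+5\mathbb E[k(Z)]$. The lemma follows from (3.3). $\square$

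### 3.2. Predicting one coordinate from the others

We first turn Lemma 2 into a prediction rule that works at a single scale.

**Proposition 2.** *There are maps $f_j:\mathbb Z^{N-1}\to\mathbb Z$, $1\le j\le N$, such that*
$$
\big|\{j:|f_j(\pi_jy)-y_j|>2M\}\big|\le C_1[D+k(y)]\qquad\text{for all }y\in\mathbb Z^N.
$$
*For fixed $D$ and $N$, they can be chosen as Borel functions of $k\in\{0,\dots,N\}^{\mathbb Z^N}$.*

***Proof.*** Let $p$ be a finitely supported probability on $\mathbb Z^N$. We identify each $j$-line $\mathcal L$ of $\mathbb Z^N$ with $\mathbb Z$ and write $p_{\mathcal L}$ for the restriction of $p$ to it. Sums over $\mathcal L$ run over the lines in all $N$ directions.

Mark each integer independently with probability $1/(M+1)$. Let $A$ be the set of marked $z$ such that $z+1,\dots,z+M$ are unmarked. Distinct points of $A$ differ by more than $M$, and
$$
\mathbb P[z,z'\in A]\ge\beta=[e(M+1)]^{-2}\qquad\text{whenever }|z-z'|>M.
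$$
Partition $\mathbb Z$ into $A$ and singletons, and give $\mathbb Z^N$ the product partition. For each cell $Q$ and each $u>0$, Lemma 2 applies to $\{y\in Q:p(y)>u\}$. Summing over $Q$ and integrating over $u$, we get
$$
\sum_{\mathcal L}e_{\mathcal L}\le\sum_yp(y)[430D+5k(y)],\qquad\text{where }e_{\mathcal L}=p_{\mathcal L}(A)-\max_{z\in A}p_{\mathcal L}(z). \tag{3.6}
$$
On each line,
$$
\sum_{z,z'\in A,\ z\ne z'}p_{\mathcal L}(z)p_{\mathcal L}(z')\le p_{\mathcal L}(A)^2-\max_{z\in A}p_{\mathcal L}(z)^2\le2p_{\mathcal L}(\mathbb Z)e_{\mathcal L}.
$$
The expectation of the left-hand side with respect to $A$ is at least $\beta\sum_{|z-z'|>M}p_{\mathcal L}(z)p_{\mathcal L}(z')$. Hence there is an integer $z_{\mathcal L}$ such that
$$
\sum_{z:\,|z-z_{\mathcal L}|>M}p_{\mathcal L}(z)\le(2/\beta)\,\mathbb E[e_{\mathcal L}]. \tag{3.7}
$$

Let $\mathcal A$ be the set of arrays $a=(a_j(y))$ with entries in $[0,1]$ such that $a_j(y)+a_j(y')\le1$ whenever $\pi_jy=\pi_jy'$ and $|y_j-y'_j|>2M$. It is convex, and compact for the product topology. Put
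$$
F(a,y)=\sum_{j=1}^N[1-a_j(y)]-(2/\beta)[430D+5k(y)].
$$
Take $a_j(y)=\mathbb 1\{|y_j-z_{\mathcal L}|\le M\}$, where $\mathcal L$ is the $j$-line through $y$. This array belongs to $\mathcal A$, and $\sum_yp(y)F(a,y)\le0$ by (3.6) and (3.7).

Since $p$ was arbitrary and $F$ is affine in $a$, the minimax theorem provides, for any finite set of points $y$, an array in $\mathcal A$ with $F(a,y)\le0$ on that set. By compactness, one array satisfies this for all $y\in\mathbb Z^N$. The pairs $(k,a)$ that satisfy all these inequalities form a compact metrizable set. By the Kuratowski–Ryll-Nardzewski selection theorem, $a$ can thus be chosen as a Borel function of $k$.

On each $j$-line, the points where $a_j>1/2$ form a set of diameter at most $2M$. Let $f_j$ be the smallest of them, or 0 if there is none. Then $|f_j(\pi_jy)-y_j|>2M$ implies $a_j(y)\le1/2$. The number of such $j$ is at most $2\sum_j[1-a_j(y)]\le(4/\beta)[430D+5k(y)]$. $\square$

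Next we combine the rules obtained at all scales below 1, in the spirit of Lepski (1990). Set $\phi(z)=z^2\wedge1$, and note that
$$
\phi(z)/9\le1-e^{-z^2/8}\le\phi(z),\qquad\phi(z+z')\le2\phi(z)+2\phi(z'). \tag{3.8}
$$
The following result makes no assumption on the responses.

**Proposition 3.** *Let $S$ be a countable model with $D(S)\le D$, and let $N\ge1$. There is a randomized rule which builds a function $\hat t$ from $N-1$ independent copies of a pair $(X,V)\in\mathcal X\times\mathbb R$ such that, whatever the law of this pair,*
$$
\mathbb E\big[\phi(\hat t(X)-V)\big]\le C_2\left\{\inf_{t\in S}\mathbb E\big[\phi(t(X)-V)\big]+\frac DN\right\},
$$
*where $(X,V)$ is independent of $\hat t$.*

***Proof.*** Fix $x_1,\dots,x_N$, let $T$ be the trace of $S$ at these points, and let $v\in\mathbb R^N$. For $l\ge0$, put $\gamma_l=2^{-l}$. Apply Proposition 2 to $T/\gamma_l$, which also satisfies (U), and to the vector $y$ obtained by rounding each $v_j/\gamma_l$ to a nearest integer. This gives predictions $g_j^l=\gamma_lf_j(\pi_jy)$. They depend only on $x_1,\dots,x_N$ and $\pi_jv$, and they are measurable because $S$ is countable.

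Put $M'=2M+1$, and say that level $l$ *fails at $j$* if $|g_j^l-v_j|>M'\gamma_l$. For every $\theta\in T$, the number of indices at which level $l$ fails is at most
$$
C_1\Big[D+\big|\{j:|v_j-\theta_j|>\gamma_l/2\}\big|\Big]. \tag{3.9}
$$
Set $\bar g_j^0=g_j^0$. For $l\ge1$, let $\bar g_j^l$ be the point closest to $g_j^l$ among those within distance $3M'\gamma_l$ of $\bar g_j^{l-1}$. This sequence has a limit $g_j$, and $|g_j-\bar g^l_j|\le3M'\gamma_l$.

If none of the levels $0,\dots,l$ fails at $j$, then $\bar g_j^l=g_j^l$ by induction, and so $|g_j-v_j|\le4M'\gamma_l=8M'\gamma_{l+1}$. Considering the first level that fails, if there is one, we find
$$
\phi(g_j-v_j)\le64M'^2\sum_{l\ge0}\gamma_l^2\,\mathbb 1\{\text{level }l\text{ fails at }j\}.
$$
Since $\sum_l\gamma_l^2=4/3$ and $\sum_l\gamma_l^2\mathbb 1\{|z|>\gamma_l/2\}\le6\phi(z)$, it follows from (3.9) that
$$
\sum_{j=1}^N\phi(g_j-v_j)\le C_2\Big[D+\sum_{j=1}^N\phi(\theta_j-v_j)\Big]\qquad\text{for all }\theta\in T. \tag{3.10}
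$$

To define $\hat t$, draw $j$ uniformly from $\{1,\dots,N\}$. Given $x$, insert it at position $j$ among the $N-1$ observations and return $g_j$, which does not require $v_j$. Inserting $(X,V)$ in this way produces $N$ independent copies of the pair, independent of $j$. The risk of $\hat t$ is thus $1/N$ times the expectation of the left-hand side of (3.10), and the result follows. $\square$

### 3.3. The oracle inequality

We return to the framework (1.1), and write $h(s,S)=\inf_{t\in S}h(s,t)$.

**Theorem 3.** *Let $\{S_m,m\in\mathcal M\}$ be a finite or countable family of separable models with $D(S_m)\le D_m<\infty$, and let the weights $\Delta_m\ge0$ satisfy $\sum_me^{-\Delta_m}\le1$. There is a randomized estimator $\hat s$, whose construction uses $\sigma$ but not $\mu$, such that for every design $\mu$ and every measurable $s$,*
$$
\mathbb E_s\left[h^2(s,\hat s)\right]\le C\inf_{m\in\mathcal M}\left\{h^2(s,S_m)+\frac{D_m+\Delta_m}n\right\}.
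$$

***Proof.*** By scaling, we may take $\sigma=1$. We may also assume that the models are countable. Indeed, passing to the countable subset does not increase $D(S_m)$ and, by dominated convergence, does not change $h(s,S_m)$.

*Step 1: removing the noise.* Fix a countable model $S$ with $D(S)\le D$. We claim that, for every $n'\ge0$, there is an estimator $\tilde s$ based on $n'$ observations, not depending on $\mu$, such that for all $\mu$ and $s$,
$$
\mathbb E_s\int\phi(\tilde s-s)\,d\mu\le C_3\left\{\inf_{t\in S}\int(s-t)^2d\mu+\frac D{n'+1}\right\}. \tag{3.11}
$$
Proposition 3 cannot be applied directly with $V=Y$, because its right-hand side would be of order 1. We first replace each response by a fitted value.

Consider a fixed design of size $N$, with trace $T$ and observation $\mathbf Y=\bar s+\boldsymbol\varepsilon\in\mathbb R^N$. Put $\eta=\sqrt D$. Extract a maximal $\eta$-separated subset $T'$ of $T$ greedily, following an enumeration of $S$. By (U), $T'$ is locally finite. Let $\hat\theta$ and $\theta^0$ be the points of $T'$ nearest to $\mathbf Y$ and $\bar s$, with ties broken by the enumeration. Then $\delta_0=\|\theta^0-\bar s\|\le\operatorname{dist}(\bar s,T)+\eta$.

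Let $\theta\in T'$ satisfy $r=\|\theta-\theta^0\|>4\delta_0$. The event $\hat\theta=\theta$ implies $\langle\boldsymbol\varepsilon,\theta-\theta^0\rangle\ge r^2/4$, so its probability is at most $e^{-r^2/32}$. For $i\ge40$, at most $(i+1)^{6D}\le e^{i^2D/64}$ points of $T'$ satisfy $i\eta<r\le(i+1)\eta$. Hence
$$
\mathbb E\|\hat\theta-\theta^0\|^2\le16\delta_0^2+1600D+D\sum_{i\ge40}(i+1)^2e^{-i^2/64},
$$
which gives the classical bound
$$
\mathbb E\|\hat\theta-\bar s\|^2\le C_4\big[\operatorname{dist}^2(\bar s,T)+D\big]. \tag{3.12}
$$

Now take $N=\lfloor n'/2\rfloor+1$ and draw $j$ uniformly from $\{1,\dots,N\}$. Define $\Phi(x,y)$ by inserting $(x,y)$ at position $j$ among the first $N-1$ observations and returning $\hat\theta_j$. For a new observation $(X,Y)$, set $V=\Phi(X,Y)$. Averaging (3.12) over the design gives
$$
\mathbb E\big[(V-s(X))^2\big]\le C_4\left\{\inf_{t\in S}\int(s-t)^2d\mu+\frac DN\right\}. \tag{3.13}
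$$
Given $\Phi$, the next $N-1$ observations provide independent copies $(X_i,\Phi(X_i,Y_i))$ of $(X,V)$. Let $\tilde s$ be the result of applying Proposition 3 to them. By (3.8), for every $t\in S$,
$$
\mathbb E\big[\phi(\tilde s(X)-s(X))\big]\le(2+4C_2)\,\mathbb E\big[(V-s(X))^2\big]+4C_2\int(s-t)^2d\mu+\frac{2C_2D}N.
$$
Together with (3.13) and $N\ge(n'+1)/2$, this proves (3.11).

*Step 2: selecting among candidates.* We use the selection rule of Baraud and Birgé (2018). Let $\{t_\alpha\}$ be a countable family of functions, with non-negative weights such that $\sum_\alpha e^{-\Delta_\alpha}\le1$. Write $h_\alpha=h(s,t_\alpha)$, and let $p_\alpha(x,y)=(2\pi)^{-1/2}e^{-(y-t_\alpha(x))^2/2}$. Set
$$
\psi_{\alpha,\alpha'}=\frac{\sqrt{p_{\alpha'}}-\sqrt{p_\alpha}}{\sqrt{p_{\alpha'}}+\sqrt{p_\alpha}}\in[-1,1].
$$
Proposition 3 of that paper states that, for one observation,
$$
\mathbb E_s[\psi_{\alpha,\alpha'}]\le4h_\alpha^2-\tfrac38h_{\alpha'}^2,\qquad\mathbb E_s[\psi^2_{\alpha,\alpha'}]\le3\sqrt2\,(h_\alpha^2+h_{\alpha'}^2).
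$$
Since $e^z\le1+z+z^2$ on $[-1,1]$, we get $\mathbb E_s[\exp(\psi_{\alpha,\alpha'}/34)]\le\exp[(5h_\alpha^2-h_{\alpha'}^2/4)/34]$.

Let $\Psi(\alpha,\alpha')$ be the sum of $\psi_{\alpha,\alpha'}$ over $n_2$ observations. By Markov's inequality and a union bound, for $z>0$ and with probability at least $1-e^{-z}$,
$$
\Psi(\alpha,\alpha')\le5n_2h_\alpha^2-n_2h_{\alpha'}^2/4+34(\Delta_\alpha+\Delta_{\alpha'}+z)\qquad\text{for all }\alpha,\alpha'.
$$
Let $\hat\alpha$ be the first index that minimizes, up to an additive error of 1, the non-negative criterion
$$
\Upsilon(\alpha)=34\Delta_\alpha+\sup_{\alpha'}\big[\Psi(\alpha,\alpha')-34\Delta_{\alpha'}\big].
$$
This criterion does not involve $\mu$. Put $b_\alpha=5n_2h_\alpha^2+68\Delta_\alpha+34z$. On the event above, $\Upsilon(\alpha)\le b_\alpha$ for every $\alpha$. Since $\Psi$ is antisymmetric, we also have $\Upsilon(\hat\alpha)\ge n_2h_{\hat\alpha}^2/4-b_\alpha$. Thus $n_2h^2_{\hat\alpha}\le8b_\alpha+4$ for every $\alpha$, and integration over $z$ gives
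$$
\mathbb E_s\big[h^2(s,t_{\hat\alpha})\big]\le C_5\inf_\alpha\big\{h_\alpha^2+(\Delta_\alpha+1)/n_2\big\}. \tag{3.14}
$$

*Step 3: obtaining a Hellinger bias.* We draw random subsamples, so that one of them avoids the points where the model is far from $s$, as in Fischler and Bolles (1981). Put $n_1=\lfloor n/2\rfloor$ and $n_2=n-n_1$. Let $I_1,I_2,\dots$ be independent uniform random subsets of $\{1,\dots,n_1\}$.

Let $\tilde s_{m,i}$ be the estimator of Step 1 for $S_m$, computed from the observations indexed by $I_i$ with independent randomization. Give it the weight $\Delta_m+2\log(i+1)$. We define $\hat s$ by applying Step 2 to these candidates, using the last $n_2$ observations.

Fix $m$ and $t\in S_m$, and put $\delta=\int\phi(s-t)\,d\mu\le9h^2(s,t)$. We may assume that $\delta\le1/2$, since otherwise $h^2\le1$ gives the required bound. The set $G=\{|s-t|\le1\}$ satisfies
$$
\mu(G^c)\le\delta,\qquad\int_G(s-t)^2d\mu\le\delta.
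$$
Let $E=\{j\le n_1:X_j\notin G\}$, and let $i^*$ be the first $i$ for which $I_i\cap E=\emptyset$. Given $E$, the index $i^*$ is geometric with mean $2^{|E|}$. By Jensen's inequality,
$$
\mathbb E[\log(i^*+1)]\le(\mathbb E|E|+1)\log2\le n\delta+1. \tag{3.15}
$$
Given $E$ and all the $I_i$, the observations indexed by $I_{i^*}$ are independent and follow (1.1) with design $\mu(\cdot\mid G)$. Their number $n'$ is binomial with parameters $n_1$ and $\mu(G)/2$, so
$$
\mathbb E\left[\frac1{n'+1}\right]\le\frac2{(n_1+1)\mu(G)}\le\frac4{n\mu(G)}.
$$
The estimator of Step 1 does not depend on the design, so (3.11) applies with $\mu(\cdot\mid G)$. Bounding the loss by 1 outside $G$, we obtain
$$
\mathbb E_s\big[h^2(s,\tilde s_{m,i^*})\big]\le\delta+C_3(\delta+4D_m/n). \tag{3.16}
$$
Finally, apply (3.14) conditionally on the first $n_1$ observations and the randomization, and bound the infimum by its value at $\alpha=(m,i^*)$. By (3.15), (3.16) and $D_m\ge1$, the risk of $\hat s$ is at most $C\{h^2(s,t)+(D_m+\Delta_m)/n\}$. Since $m$ and $t$ were arbitrary, the proof is complete. $\square$

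Theorems 2 and 3 together give the announced characterization.

**Corollary 1.** *For every separable model $S$ with at least two elements,*
$$
cD(S)\le\sup_{n,\mu,\sigma}\,nR_n(S,\mu,\sigma)\le\sup_{n,\sigma}\,n\inf_{\hat s}\sup_\mu\sup_{s\in S}\mathbb E_s\big[h^2(s,\hat s)\big]\le CD(S).
$$
*In particular, the two middle quantities are finite if and only if $D(S)$ is.*

The supremum over $\sigma$ is part of the statement, and we do not claim a characterization at a single noise level for general models. If $S$ is invariant under multiplication by positive scalars, however, $R_n(S,\mu,\sigma)$ does not depend on $\sigma$, and the corollary holds for each $\sigma$ separately.

***Polynomial models.*** Let $k$ and $q$ be positive integers, and let $S=\{t_\theta:\theta\in\Theta\}$, where $\Theta$ is any non-empty subset of $\mathbb R^k$. Assume that $t_\theta(x)$ is a polynomial in $\theta$ of degree at most $q$, whose coefficients are arbitrary measurable functions of $x$. Such a model is separable. Examples include linear measurements of tensors of given rank and neural networks with polynomial activations.

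**Proposition 4.** *Such a model satisfies $D(S)\le2k\log_2(81q)$. Hence there is a randomized estimator, using $\sigma$ but not $\mu$, such that for all $\mu$ and all measurable $s$,*
$$
\mathbb E_s\left[h^2(s,\hat s)\right]\le C\left\{h^2(s,S)+\frac{k\log(q+1)}n\right\}.
$$
*For all $k$ and $q$, there is such a model with $\sup_{n,\mu,\sigma}nR_n(S,\mu,\sigma)\ge ck\log(q+1)$.*

***Proof.*** The covering bounds of Zhang and Kileel (2023) for polynomial images involve the ambient dimension. We avoid it by a classical volume argument over $\mathbb C$.

Given $\nu=\sum_{j\le N}w_j\delta_{x_j}$, extend $\theta\mapsto(\sqrt{w_j}\,t_\theta(x_j))_j$ to a polynomial map from $\mathbb C^k$ to $\mathbb C^N$. The Zariski closure $V$ of its image is irreducible of dimension $d\le k$, and we may assume that $d\ge1$. A generic affine subspace of codimension $d$ meets $V$ in $\deg V$ points, all of them in the image. Its preimage is defined by $d$ equations of degree at most $q$. By Bézout's inequality it has at most $q^d$ irreducible components, each of which is mapped to a single point. Thus $\deg V\le q^d$.

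For $z\in V$, the $2d$-dimensional volume of the intersection of $V$ with the ball of centre $z$ and radius $r$ lies between $v_dr^{2d}$ and $(\deg V)v_dr^{2d}$, where $v_d$ is the volume of the unit ball of $\mathbb C^d$ (see Chirka 1989, Chapter 3). Consider an $\eta$-separated subset of $V$ in a ball of radius $2\eta$. The balls of radius $\eta/2$ around its points are disjoint and lie within distance $9\eta/2$ of any one of these points. Therefore $\Pi_\nu(S)\le q^d9^{2d}\le(81q)^k$. The first two assertions follow from (2.1) and Theorem 3.

For the last one, take $\mathcal X=\{1,\dots,k\}\times\{0,\dots,q\}$ and $t_\theta(i,a)=L_a(\theta_i)$, where $L_0,\dots,L_q$ are the Lagrange polynomials for the nodes $0,\dots,q$. Use the counting measure, whose normalization does not affect $\Pi_\nu$. For $\theta\in\{0,\dots,q\}^k$, the functions $t_\theta$ have norm $\sqrt k$, and their squared distances are twice the Hamming distances of their parameters. A maximal set of parameters with Hamming distances larger than $k/8$ has at least
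$$
\frac{(q+1)^k}{[8e(q+1)]^{k/8}}\ge(q+1)^{k/4}
$$
elements. The corresponding functions are $\sqrt k/2$-separated in a ball of radius $\sqrt k$. We conclude by (2.1) and Theorem 2. $\square$

## References

Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. (2023) Optimal PAC bounds without uniform convergence. In *Proceedings of the 64th IEEE Symposium on Foundations of Computer Science*.

Attias, I., Hanneke, S., Kalavasis, A., Karbasi, A. and Velegkas, G. (2023) Optimal learners for realizable regression: PAC learning and online learning. In *Advances in Neural Information Processing Systems*, **36**.

Baraud, Y. and Birgé, L. (2018) Rho-estimators revisited: general theory and applications. *Ann. Statist.*, **46**, 3767–3804.

Baraud, Y., Birgé, L. and Sart, M. (2017) A new method for estimation and model selection: $\rho$-estimation. *Invent. Math.*, **207**, 425–517.

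Bartlett, P.L. and Long, P.M. (1998) Prediction, learning, uniform convergence, and scale-sensitive dimensions. *J. Comput. System Sci.*, **56**, 174–190.

Birgé, L. (2004) Model selection for Gaussian regression with random design. *Bernoulli*, **10**, 1039–1051.

Chirka, E.M. (1989) *Complex Analytic Sets.* Dordrecht: Kluwer.

Clarkson, K.L. and Shor, P.W. (1989) Applications of random sampling in computational geometry, II. *Discrete Comput. Geom.*, **4**, 387–421.

Daniely, A. and Shalev-Shwartz, S. (2014) Optimal learners for multiclass problems. In *Proceedings of the 27th Conference on Learning Theory*.

Fischler, M.A. and Bolles, R.C. (1981) Random sample consensus: a paradigm for model fitting with applications to image analysis and automated cartography. *Comm. ACM*, **24**, 381–395.

Forster, J. and Warmuth, M.K. (2002) Relative expected instantaneous loss bounds. *J. Comput. System Sci.*, **64**, 76–102.

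Hanneke, S. and Yang, L. (2015) Minimax analysis of active learning. *J. Mach. Learn. Res.*, **16**, 3487–3602.

Haussler, D. (1995) Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory Ser. A*, **69**, 217–232.

Haussler, D., Littlestone, N. and Warmuth, M.K. (1994) Predicting $\{0,1\}$-functions on randomly drawn points. *Inform. and Comput.*, **115**, 248–292.

Lepski, O.V. (1990) On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*, **35**, 454–466.

Massart, P. (2007) *Concentration Inequalities and Model Selection*, Lecture Notes in Math. 1896. Berlin: Springer-Verlag.

Pabbaraju, C. (2026) The optimal sample complexity of multiclass and list learning. arXiv:2604.24749.

Prasadan, A. and Neykov, M. (2024) Characterizing the minimax rate of nonparametric regression under bounded star-shaped constraints. arXiv:2401.07968.

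Zhang, Y. and Kileel, J. (2023) Covering number of real algebraic varieties and beyond: improved bounds and applications. arXiv:2311.05116.
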